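# Planning Periods for Multi-Rate Control of High-Order Systems: Held Inputs and Bézier Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-rate controller is useful to the extent that its planner can run slowly. We determine how the admissible planning period $T$ scales with the system order $n$ in the Bézier-based architecture of Csomay-Shanklin, Taylor, Rosolia and Ames. We consider single-input systems in normal form with unit input gain and a fixed Lipschitz bound. A planner is called complete if it is feasible, for some horizon and linearization, wherever the origin can be reached with a fixed margin along a trajectory of fixed size. For large $n$, the original planner is complete up to periods of order $1/n$. Deleting its discretized dynamics constraint raises the threshold to order $1$. Constraining the curves themselves, rather than their control points, raises it to order $n$. Each order is sharp, so with these curves the period can be improved by a factor of order $n^2$ and no more. The first threshold comes from a limit on every zero-order hold. For $n$ integrators with unit bounds and $T\le1$, an explicit state can be kept safe only after it is scaled by $e^{-nT/\pi}$, up to a polynomial in $nT$, and the constant $1/\pi$ is exact for that state.

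## I. Introduction

Layered controllers divide their work between a planner, which reasons about constraints, and a fast feedback loop, which rejects disturbances. The planning period sets how large the optimization problems are and how often they are solved. It is therefore natural to ask how long the period can be before the planner rejects states that the system could safely handle.

Csomay-Shanklin, Taylor, Rosolia and Ames [1] connect the two layers with Bézier curves. Their planner selects states spaced $T$ apart, requires them to obey a linearized and discretized model, and joins them by curves of order $2n-1$. Constraints on the control points then give state and input constraint satisfaction in continuous time. The guarantee assumes that the first planning problem is feasible, and [1] does not say for which periods this holds. Later work reduces conservatism by subdividing the curves [2], or replaces control-point tests by constraints on the whole time interval [3].

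Feasibility under refinement has been studied for other discretizations. Yuz et al. [4] treat constrained linear systems under fast sampling. Kang [5] treats pseudospectral methods for the normal form used here, and Cichella et al. [6] treat Bernstein approximants with relaxed constraints. These results fix the system and refine the discretization. They do not identify the necessary resolution as a function of the order.

Limits imposed by sampling have been studied through integral constraints on sensitivity functions [7] and through quadratic tracking costs [8]. Our use of Poisson integrals follows that tradition. The closest phenomenon we know is in approximation theory: a polynomial of degree $n$ that is bounded at $N$ equally spaced points can reach size $\exp(cn^2/N)$ between them [9]. This underlies the impossibility theorem of [10]. We are not aware of an earlier counterpart for constrained control over an unlimited horizon.

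In this work we find the threshold period, up to constant factors, for three planners that use the same curves and the same low-level controller:

| Planner | Largest period for completeness |
|---|---|
| $\mathsf P_1$: the planner of [1] | $\Theta(1/n)$ |
| $\mathsf P_2$: $\mathsf P_1$ without its dynamics constraint | $\Theta(1)$ |
| $\mathsf P_3$: constraints imposed on the curves themselves | $\Theta(n)$ |

Here $n\to\infty$, the input gain is one, and the Lipschitz bound, margin and trajectory size are fixed. The positive results cover every nonlinear system and constraint polytope in this class. The negative results hold already for a chain of integrators in a box, for every horizon and linearization.

Section II defines the planners and completeness. Section III gives the limit on held inputs, and Section IV gives the limits on Bézier curves. Section V constructs feasible plans and establishes the table. Section VI concludes. All proofs are in the appendix.

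## II. Low-Level Controller & Planners

Consider the system of [1] with unit input gain:
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf b\,(f(\mathbf x)+u)+\mathbf w(t). \tag{1}$$
Here $\mathbf x\in\mathbb R^n$, $\mathbf A\mathbf x=(x_2,\dots,x_n,0)^\top$ and $\mathbf b=(0,\dots,0,1)^\top$. Vector norms are Euclidean, $I$ denotes integration from $0$, and $C$ denotes absolute constants that may change from line to line. The case $f=0$, $\mathbf w=\mathbf 0$ is called the *chain*.

**Assumption 1.** The constraints are $|u|\le u_{\max}$ and $\mathbf x\in\mathcal X$, where $\mathcal X$ is a compact convex polytope with the origin in its interior. The function $f$ is continuously differentiable, $f(\mathbf 0)=0$, and $\|\nabla f\|\le\alpha$ on $\mathcal X$.

For example, $f=\sin x_1+x_n^3$ extends the system simulated in [1] to order $n$. On the unit box it has $\alpha=\sqrt{10}$ for every $n\ge2$.

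The low-level design of [1] uses a gain $\mathbf K$ with $\mathbf A-\mathbf b\mathbf K^\top$ Hurwitz. It confines the tracking error to a *tube* $\mathcal E$, which is a sublevel set of a quadratic Lyapunov function for this matrix. Without disturbances, $\mathcal E=\{\mathbf 0\}$. Put
$$\bar e=\max_{\mathbf e\in\mathcal E}\|\mathbf e\|,\qquad \Gamma=\bar e(\alpha+\|\mathbf K\|),\qquad \mathcal X'=\mathcal X\ominus\mathcal E,\qquad u'=u_{\max}-\Gamma .$$

A planner chooses *knots* $\mathbf x_0,\dots,\mathbf x_N$ at the times $t_k=kT$, subject to
$$\mathbf x_0\in\mathbf x(0)\oplus\mathcal E,\qquad \mathbf x_N=\mathbf 0. \tag{2}$$
As in [1], the knot spacing $T$ is also the planning period. Let $y_k$ be the unique polynomial of degree at most $2n-1$ for which $\mathbf y_k=(y_k,\dots,y_k^{(n-1)})^\top$ satisfies $\mathbf y_k(0)=\mathbf x_k$ and $\mathbf y_k(T)=\mathbf x_{k+1}$. The *plan* $\mathbf x_d$ is the concatenation of the curves $\mathbf y_k$.

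The *control points of order $p$* of a polynomial on $[0,T]$ are its coefficients in the Bernstein basis of degree $p$. Raising the order replaces them by convex combinations. Let $\boldsymbol\zeta_{k,i}$ and $\xi_{k,i}$ be the control points of order $2n-1$ of $\mathbf y_k$ and $y_k^{(n)}$.

Given linearization points $\bar{\mathbf x}_k\in\mathcal X$, consider the constraints
$$\mathbf x_{k+1}=\mathbf A_k\mathbf x_k+\mathbf B_ku_k+\mathbf C_k\quad\text{for some }u_k\in\mathbb R, \tag{3}$$
$$\boldsymbol\zeta_{k,i}\in\mathcal X',\qquad \alpha\max_i\|\boldsymbol\zeta_{k,i}-\bar{\mathbf x}_k\|+\max_i|\xi_{k,i}-f(\bar{\mathbf x}_k)|\le u'. \tag{4}$$
Equation (3) is the exact discretization, with constant input $u_k$, of the undisturbed system linearized at $\bar{\mathbf x}_k$. Given instead continuous curves $\bar{\mathbf x}_k:[0,T]\to\mathcal X$, consider for all $\tau\in[0,T]$
$$\mathbf y_k(\tau)\in\mathcal X',\qquad \alpha\|\mathbf y_k(\tau)-\bar{\mathbf x}_k(\tau)\|+|y_k^{(n)}(\tau)-f(\bar{\mathbf x}_k(\tau))|\le u'. \tag{5}$$

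**Definition 1 (Planners).** Planner $\mathsf P_1$ imposes (2), (3) and (4). Planner $\mathsf P_2$ imposes (2) and (4). Planner $\mathsf P_3$ imposes (2) and (5).

Planner $\mathsf P_1$ is the program (FTOCP) of [1] with its parameter $\beta$ set to zero, as a constant gain allows. A positive $\beta$ only shrinks the feasible set. Costs do not affect feasibility and are omitted. All three planners are convex, although $\mathsf P_3$ has a continuum of constraints.

*Remark 1.* The safety argument of [1] does not need (3). By the convex hull property, (4) implies (5), and (5) implies
$$\mathbf x_d\in\mathcal X',\qquad |\dot x_{d,n}-f(\mathbf x_d)|\le u'. \tag{6}$$
Inside the tube, the low-level input is then at most $|\dot x_{d,n}-f(\mathbf x)|+\|\mathbf K\|\bar e\le u_{\max}$ in magnitude. If $\mathbf 0\in\mathcal X'$ and $u'\ge0$, shifting the plan and appending a zero segment preserves feasibility. Conversely, every plan satisfying (6) satisfies (5) with $\bar{\mathbf x}_k=\mathbf y_k$. So no method of certifying (6) for these curves can do better than $\mathsf P_3$.

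Fix $\alpha\ge0$, a size $\nu\ge1$ and a margin $\delta\in(0,1/4]$.

**Definition 2 (Recoverable State).** A state is *recoverable* if it is the initial state of an undisturbed solution $(\mathbf x,u)$ of (1), with $u$ measurable, that vanishes after a finite time and satisfies at all times
$$\mathbf x+\{\mathbf e:\|\mathbf e\|\le\delta\}\subseteq\mathcal X',\qquad |u|\le u'-\delta,\qquad \|\mathbf x\|\le\nu,\qquad |f(\mathbf x)+u|\le\nu .$$

**Definition 3 (Completeness).** A planner is *complete at $(n,T)$* if, for every problem of order $n$ satisfying Assumption 1, every tube and every recoverable state, it is feasible for some horizon $N$ and some choice of the $\bar{\mathbf x}_k$.

## III. Held Inputs & State Constraints

For the chain, constraint (3) forces the input of the plan to be *held*, that is, constant on each interval $[t_k,t_{k+1})$. Indeed, a constant input produces a polynomial of degree at most $n$ with the required endpoints, and this polynomial must be $y_k$. We now measure the cost of holding the input.

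Consider the chain with the constraints
$$|x_j|\le R_j\quad(j=1,\dots,n),\qquad |u|\le R_{n+1}=1 . \tag{7}$$
The ratio $\omega_j=R_{j+1}/R_j$ is the bandwidth of the $j$th integrator. Let $\Omega=\omega_1+\dots+\omega_n$.

For $h>0$, the *braking trajectory* $\mathbf p_h$ has first component $(t-h)^n/n!$ for $t\le h$ and is zero afterwards. It describes a unit input bringing the chain to rest in time $h$.

**Theorem 1.** *Suppose that $\omega_1\le\dots\le\omega_n\le1/T$. Let $\varepsilon_T$ be the supremum of all $\varepsilon\in[0,1]$ for which some held input keeps the chain, started at $\varepsilon\mathbf p_{T/2}(0)$, within (7) for all time. Then*
$$C^{-1}e^{-\Omega T/\pi}\ \le\ \varepsilon_T\ \le\ 700\,(4+\Omega T)^{5/2}\,e^{-\Omega T/\pi}.$$

An input of size $\varepsilon$ brings this state to rest in half a period, using only a fraction $\varepsilon$ of each bound. If the input must be held for whole periods, the state cannot be kept safe unless $\varepsilon$ is exponentially small in $\Omega T$. The sampling rate must therefore be comparable to the *sum* of the bandwidths, and exceeding the largest one is not enough. For unit bounds, $\Omega=n$.

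*Remark 2.* The upper bound applies to every controller acting through a zero-order hold of period $T$. Its proof also covers the initial state $\mathbf 0$ under the matched disturbance $\mathbf w=-\varepsilon\mathbf b\,\mathbf 1_{[0,T/2]}$, even when that disturbance is known in advance.

## IV. Bézier Curves & Input Constraints

Without (3), the input of the chain on each segment may be any polynomial of degree less than $n$. Two weaker obstructions remain. One comes from the control points and the other from the degree.

**Theorem 2.** *Let $n\ge2$ and $\varepsilon\in[0,1]$. Suppose that an input keeps the chain, started at $\varepsilon\mathbf p_h(0)$, within $|x_1|\le1$ and $|u|\le1$ for all time.*

*(i) There are an absolute constant $c_0>0$ and a braking time $h=h(n,T)\in(0,1/2]$ for which the following holds. If $u$ is a polynomial on $[0,T]$ with control points of order $2n-1$ in $[-1,1]$, then*
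$$\varepsilon\le6\exp\!\big(-c_0\min\{T,\sqrt n\}\big).$$

*(ii) If $h=1/2$ and $u$ is a polynomial of degree less than $n$ on $[0,T]$, then*
$$\varepsilon\le2\,(44n/T)^{n-1}.$$

Both parts restrict the form of the input only on the first segment. A longer horizon or a larger terminal set cannot remove these obstructions.

## V. Multi-Rate Planning Periods

We now construct plans at periods of the orders that these obstructions allow. The construction smooths the top derivative of a given trajectory. It then adds a small correction that keeps all $n$ integrals of the smoothing error under control.

We use three operators, each acting separately on every segment in the local time $\tau\in[0,T]$.

- $S_1v$ is the mean of $v$.
- $S_2v=\sum_{i=0}^{n-1}B_i\cdot\frac nT\int_0^TB_iv$, where the $B_i$ form the Bernstein basis of degree $n-1$. This is the Bernstein–Durrmeyer operator [11].
- $S_3v$ is obtained by writing $\tau=T(1-\cos\varphi)/2$ and convolving in $\varphi$ with a Jackson kernel $\Phi$ [12]. This kernel is an even nonnegative trigonometric polynomial of degree less than $n$, with $\int_{-\pi}^\pi\Phi=1$ and $\int_{-\pi}^\pi|\varphi|\Phi\le C/n$.

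Each $S_j$ is positive, preserves constants, and produces a polynomial of degree less than $n$ on each segment. Let $S_j^*$ be its adjoint with respect to integration in time.

**Lemma 1.** *Let $0<\theta\le1/2$, $T\le\theta n$ and $L=T\lfloor\theta n/T\rfloor$. Every polynomial $q$ of degree less than $2n$ satisfies $\|q-S_j^*q\|_{L^1(0,L)}\le\eta_j\|q\|_{L^1(0,L)}$, where*
$$\eta_1=\frac{CnT}{\theta},\qquad \eta_2=C\sqrt{\frac T\theta},\qquad \eta_3=C\sqrt{\frac{T}{\theta n}}+\frac Cn .$$

The three time scales appear in these three estimates. Duality turns each estimate into a trajectory with exact endpoints.

**Lemma 2.** *In the setting of Lemma 1, suppose that $\eta_j\le1/2$, and let $H$ be a multiple of $L$. For every $v\in L^\infty(0,H)$ there is a function $r$ with $\|r\|_\infty\le2\eta_j\|v\|_\infty$ such that the solution of*
$$\dot{\mathbf e}=\mathbf A\mathbf e+\mathbf b\,\big(S_j(v+r)-v\big),\qquad \mathbf e(0)=\mathbf 0,$$
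*satisfies $\mathbf e(H)=\mathbf 0$ and $\|\mathbf e(t)\|\le4\theta\|v\|_\infty$ on $[0,H]$.*

The error bound depends on neither $n$ nor $H$. Together with the previous sections, it gives our main result.

**Theorem 3.** *Fix $\alpha\ge0$, $\nu\ge1$ and $\delta\in(0,1/4]$. There are $c>0$ and $n_0$, depending only on these numbers, and an absolute constant $C_0$, such that for $n\ge n_0$ and $j=1,2,3$:*

*(i) If $T\le c\,n^{j-2}$, then $\mathsf P_j$ is complete at $(n,T)$. The plan can be chosen to end at most $n$ time units after the trajectory in Definition 2.*

*(ii) If $T\ge C_0\,n^{j-2}$, then $\mathsf P_j$ is not complete at $(n,T)$. It fails for $f=0$, $\mathcal X=[-1,1]^n$ and $u_{\max}=1$, with any tube satisfying $\bar e\le1/8$ and $\Gamma\le1/8$.*

Thus the dynamics constraint and the control-point test each cost a factor of order $n$. The first cost is removed by deleting a constraint, which leaves a second-order cone feasibility problem. By Remark 1, the limit on $\mathsf P_3$ applies to every method of certifying (6) for these curves.

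*Remark 3.* For the chain in the unit box, the proof of (ii) shows that a zero-order hold needs a period $O(1/n)$ to keep every recoverable state safe. The knots of a plan, in contrast, can be a distance of order $n$ apart. Constraint (3) ties the planner to the faster of these two scales.

## VI. Conclusion and Future Work

For unit input gain and fixed Lipschitz bound, margin and trajectory size, the planning period of [1] can be lengthened by a factor of order $n^2$ without losing completeness, and by no more with the same curves.

These results describe scaling in $n$. The constants are not optimized and do not give useful thresholds at small orders. Completeness asserts that a suitable linearization exists, and we have not given a method for finding it. The sharp dependence on the margin and the extension of Theorem 3(i) to state-dependent gains are not treated here.

## References

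[1] N. Csomay-Shanklin, A. J. Taylor, U. Rosolia and A. D. Ames, "Multi-rate planning and control of uncertain nonlinear systems: Model predictive control and control Lyapunov functions," arXiv:2204.00152, 2022.

[2] N. Csomay-Shanklin and A. D. Ames, "Bézier reachable polytopes: Efficient certificates for robust motion planning with layered architectures," arXiv:2411.13506, 2024.

[3] M. Amiri, S. Didari, D. Ataee Tarzanagh, H. Moon and Y. Kwon, "Continuous-time motion planning and steering with global convergence," arXiv:2610.30607, 2026.

[4] J. Yuz, G. Goodwin, A. Feuer and J. De Doná, "Control of constrained linear systems using fast sampling rates," *Systems & Control Letters*, 2005.

[5] W. Kang, "On the rate of convergence for the pseudospectral optimal control of feedback linearizable systems," arXiv:0904.0833, 2009.

[6] V. Cichella, I. Kaminer, C. Walton, N. Hovakimyan and A. M. Pascoal, "Bernstein approximation of optimal control problems," arXiv:1812.06132, 2018.

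[7] J. S. Freudenberg, R. H. Middleton and J. H. Braslavsky, "Inherent design limitations for linear sampled-data feedback systems," *Int. J. Control*, 1995.

[8] J. Chen, S. Hara, L. Qiu and R. H. Middleton, "Best achievable tracking performance in sampled-data systems via LTI controllers," *IEEE Trans. Automatic Control*, 2008.

[9] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, 1992.

[10] R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Review*, 2011.

[11] M.-M. Derriennic, "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *J. Approx. Theory*, 1981.

[12] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[13] Z. Ditzian and V. Totik, *Moduli of Smoothness*, Springer, 1987.

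[14] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

## Appendix

### A. Classical Inequalities

We use standard properties of Hardy spaces and outer functions [14], together with the following inequalities [12], [13].

**Fact 1.** Let $q$ be a real polynomial of degree at most $l$, with norms and integrals taken over $[0,L]$.

(a) (Markov and Bernstein in $L^1$.) $\int|q'|\le Cl^2L^{-1}\int|q|$ and $\int\sqrt{t(L-t)}\,|q'|\le Cl\int|q|$.

(b) (V. Markov.) $\|q^{(k)}\|_\infty\le(2l^2/L)^k\|q\|_\infty/k!$.

(c) (Chebyshev.) $|q(2L)|\le6^l\|q\|_\infty$.

**Fact 2 (Bohr).** Let $g$ be bounded and $2\pi$-periodic, with vanishing Fourier coefficients for $|k|<l$, where $l\ge1$. Then its mean-zero primitive is bounded by $\pi\|g\|_\infty/(2l)$.

### B. Proof of Theorem 1

Put $\Lambda=\Omega T/\pi$. Since the $\omega_j$ are nondecreasing,
$$m(\omega):=\min_{0\le k\le n}R_{n+1-k}\,\omega^k=\prod_{j=1}^n\min\{1,\omega/\omega_j\}.$$
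Also $R_{n+1-k}\ge\omega_n^{-k}\ge T^k$, so $\mathbf p_{T/2}$ satisfies (7).

Let $a$ be the outer function on the unit disc with $|a(e^{i\varphi})|=m(|\varphi|/T)$ for $|\varphi|\le\pi$ and $a(0)>0$. Then $|a|\le1$, and $a$ is positive on $(-1,1)$. The function $-\log m(|\varphi|/T)$ is supported in $|\varphi|\le1$ and has mean $\Lambda$. On that support, the Poisson kernel $(1-t^2)/(1+2t\cos\varphi+t^2)$ lies between $1-2t$ and $1$. Hence
$$e^{(1-2t)\Lambda}\le1/a(-t)\le e^{\Lambda},\qquad 0\le t<1. \tag{8}$$

*Upper bound.* Suppose that the held input $u$, with values $u_k$, maintains (7). Let $d=u-\varepsilon\mathbf 1_{[0,T/2]}$. For $1\le k\le n$, the function $I^kd$ is component $n+1-k$ of $\mathbf x-\varepsilon\mathbf p_{T/2}$. Thus $|I^kd|\le2R_{n+1-k}$ for $0\le k\le n$, and the Laplace transform satisfies
$$|\hat d(s)|\le2\,m(|s|)/\operatorname{Re}s,\qquad \operatorname{Re}s>0. \tag{9}$$
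Let $U(z)=\sum_ku_kz^k$ and $s=-T^{-1}\log z$, using principal branches. Define
$$G(z)=(1-z)\,s\,\hat d(s)=(1-z)^2U(z)-\varepsilon(1-z)(1-\sqrt z).$$

Set $\lambda=1/(4+\Omega T)$, and consider the disc $D$ of points $z=\lambda+(1-\lambda)w$ with $|w|<1$. For $w=e^{i\varphi}$ we have $|z|\ge1/2$, $|1-z|\le(1-\lambda)|\varphi|$, and
$$\log\frac1{|z|}\ge\frac{1-|z|^2}2=\lambda(1-\lambda)(1-\cos\varphi)\ge\frac{2\lambda(1-\lambda)\varphi^2}{\pi^2}.$$
The derivative of $\log z$ in $\varphi$ has modulus $(1-\lambda)/|z|$. This is at most $2$ everywhere and at most $1$ for $|\varphi|\le\pi/2$. It follows that $|\log z|\le2|\varphi|$. It also follows that $m(|s|)\le m(|\varphi|/T)$, since the right side equals one for $|\varphi|>\pi/2$. Substituting in (9) gives
$$|G(z)|\le\frac{2\pi^2}{\lambda}\,m(|\varphi|/T)\qquad\text{on }\partial D\setminus\{1\}. \tag{10}$$

The function $G$ is analytic in $D$ slit along the negative real axis. It is bounded there because $|1-z|^2/(1-|z|)\le2/\lambda$ in $D$. It extends continuously to both sides of the slit and to the circle, except possibly at $z=1$. Since $U$ is analytic across the slit, the jump of $G$ at $z=-\sigma$ is $2i\varepsilon(1+\sigma)\sqrt\sigma$, whatever the input.

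For $0<\kappa<1$, let $a_\kappa$ be the outer function with modulus $\max\{\kappa,m(|\varphi|/T)\}$ and $a_\kappa(0)>0$. Its log-modulus is Lipschitz, so $a_\kappa$ is continuous and zero-free on the closed disc. Apply Cauchy's theorem to $G(z)/a_\kappa(w)$ on the slit disc. By (10), the circle contributes at most $4\pi^3/\lambda$. Letting $\kappa\downarrow0$ and using monotone convergence, we obtain
$$2\varepsilon\int_0^{1-2\lambda}\frac{(1+\sigma)\sqrt\sigma}{a\big(-(\sigma+\lambda)/(1-\lambda)\big)}\,d\sigma\le\frac{4\pi^3}\lambda .$$
For $\sigma\le\lambda$ we have $(\sigma+\lambda)/(1-\lambda)\le3\lambda$. There (8) gives $1/a\ge e^{(1-6\lambda)\Lambda}\ge e^{\Lambda-2}$. Keeping only this part of the integral yields $\varepsilon\le3\pi^3e^2\lambda^{-5/2}e^{-\Lambda}$, and $3\pi^3e^2<700$.

*Lower bound.* We use the Stieltjes representation
$$\psi(z):=\frac1{1+\sqrt z}=\int_0^\infty\frac{d\mu(t)}{t+z},\qquad d\mu(t)=\frac{\sqrt t\,dt}{\pi(1+t)},$$
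and define
$$U(z)=\int_0^1\frac{1-a(z)/a(-t)}{t+z}\,d\mu(t)+\int_1^\infty\frac{d\mu(t)}{t+z}.$$
Each integrand is analytic in the unit disc. The normalized $L^2$ norm of $1/(t+z)$ on the circle is $|1-t^2|^{-1/2}$, which is $\mu$-integrable. By (8) and Minkowski's inequality, $\|U\|_{H^2}\le Ce^\Lambda$. For the same reasons,
$$|U-\psi|(e^{i\varphi})\le m(|\varphi|/T)\,g(\varphi)\quad\text{for some }g\text{ with }\|g\|_{L^2}\le Ce^\Lambda .$$

Let $u$ be the held input whose values are the real Taylor coefficients of $U$. Then $u\in L^2$ and $|u|\le Ce^\Lambda$. Put $d=u-\mathbf 1_{[0,T/2]}$ and $z=e^{-i\omega T}$, and let $1\le k\le n$.

For $|\omega|<\pi/T$ we have $\hat d(i\omega)=(1-z)(U-\psi)(z)/(i\omega)$, so
$$|\hat d(i\omega)|\,|\omega|^{-k}\le R_{n+1-k}\,T\,g(-\omega T).$$
For $|\omega|\ge\pi/T$ we have $|\omega|^{-k}\le R_{n+1-k}\,\omega_n/|\omega|$, so
$$|\hat d(i\omega)|\,|\omega|^{-k}\le2R_{n+1-k}\,\omega_n\,(|U(z)|+1)/\omega^2 .$$
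Hence $\hat d(i\omega)/(i\omega)^k$ is in $L^2$. Since $\omega_nT\le1$, its $L^1$ norm is at most $Ce^\Lambda R_{n+1-k}$.

The functions $\hat d(s)/(s+\kappa)^k$ are bounded in $H^2$ of the right half-plane as $\kappa\downarrow0$. Their limit, the Laplace transform of $I^kd$, is therefore in $H^2$. Fourier inversion gives $|I^kd|\le Ce^\Lambda R_{n+1-k}$. The trajectory from $\mathbf p_{T/2}(0)$ under $u$ is $\mathbf p_{T/2}+(I^nd,\dots,Id)^\top$. Scaling it by $C^{-1}e^{-\Lambda}$ gives (7). ∎

### C. Proof of Theorem 2

(i) Define
$$\varrho=\frac{4n}{\min\{T,\sqrt n\}},\qquad \sigma_0=\frac{e^{-9}}{6\varrho},\qquad J=\Big\lfloor\frac{n\sigma_0}{18\pi}\Big\rfloor .$$
Then $J=\lfloor c_0\min\{T,\sqrt n\}\rfloor$ with $c_0=e^{-9}/(432\pi)$. If $J=0$, the claim holds for any $h$ because $\varepsilon\le1$. Otherwise take $h=18J\sigma_0$. Then $h\le n\sigma_0^2/\pi\le1/2$ and $3\sigma_0\le2$.

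For $\sigma>0$ write
$$Mg(\sigma)=\int_0^\infty g(\sigma t)e^{-t}\,dt=\hat g(1/\sigma)/\sigma .$$
We estimate $Mu$ in two ways.

First, let $d=u-\varepsilon\mathbf 1_{[0,h]}$. Both $d$ and $I^nd$ are bounded by $2$, so $|\hat d(s)|\le2\min\{1,|s|^n\}/\operatorname{Re}s$. On the half-plane $\operatorname{Re}w\ge\sigma/2$, the analytic function $G(w)=w^{-2}\hat d(1/w)$ therefore satisfies
$$|G(w)|\le(4/\sigma)\min\{1,|w|^{-n}\}.$$
For $\sigma\le2$, the Poisson inequality gives
$$\log|G(\sigma)|\le\log\frac4\sigma-\frac{2n}\pi\int_1^\infty\frac{(\sigma/2)\log y}{\sigma^2/4+y^2}\,dy\le\log\frac4\sigma-\frac{n\sigma}{2\pi}.$$
Since $Md(\sigma)=\sigma G(\sigma)$ and $n\sigma_0/(2\pi)\ge9J$, we obtain
$$|Mu(\sigma)-\varepsilon(1-e^{-h/\sigma})|\le4e^{-9J},\qquad \sigma_0\le\sigma\le3\sigma_0. \tag{11}$$

Second, differencing the control points gives $|u^{(l)}|\le(4n/T)^l\le\varrho^l$ on $[0,T]$. Let $P$ be the Taylor polynomial of $u$ at $0$ of degree $J-1$. Then
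$$|u(t)-P(t)|\le(J+1)(\varrho t)^J/J!\qquad\text{for all }t\ge0 .$$
For $t\le T$ this is Taylor's theorem. For $t>T$ we have $\varrho t\ge4n\ge J$, so $|u(t)|$ and each of the $J$ terms of $P$ are at most $(\varrho t)^J/J!$. Integrating gives
$$|Mu(\sigma)-MP(\sigma)|\le(2\varrho\sigma)^J\le e^{-9J},\qquad \sigma\le3\sigma_0. \tag{12}$$

The polynomial $Q=\varepsilon-MP$ has degree less than $J$. By (11) and (12), it is within $5e^{-9J}$ of $\varepsilon e^{-h/\sigma}$ on $[\sigma_0,3\sigma_0]$. In particular $|Q|\le6e^{-9J}$ on $[\sigma_0,2\sigma_0]$. Fact 1(c) then gives $|Q(3\sigma_0)|\le6^Je^{-9J}\le e^{-7J}$. Therefore
$$\varepsilon e^{-6J}\le e^{-7J}+5e^{-9J}\le2e^{-7J}.$$
So $\varepsilon\le2e^{-J}$, which implies the claim.

(ii) On $[0,T]$, the component $x_1$ is a polynomial of degree less than $2n$ bounded by one, and $|x_1^{(n-1)}(0)|=\varepsilon/2$. Apply Fact 1(b) with $k=n-1\ge n/2$ and use $k!\ge(k/e)^k$. This gives $\varepsilon/2\le(16en/T)^{n-1}$, and $16e<44$. ∎

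### D. Proof of Lemma 1

Note that $L\ge\theta n/2$. On each segment, $\|q-S_1q\|_1\le T\int|q'|$. Since $S_1^*=S_1$, summing over the segments and applying Fact 1(a) proves the case $j=1$.

For the other cases, let $\rho=\sqrt{\tau(T-\tau)}$, where $\tau$ is the local time of $t\in[0,L]$. Since $\tau\le t$ and $T-\tau\le L-t$,
$$\frac{\rho^2}T=\Big(\frac1\tau+\frac1{T-\tau}\Big)^{-1}\le\frac{t(L-t)}L .$$
Fact 1(a) therefore gives
$$\int_0^L\rho\,|q'|\le Cn\sqrt{T/L}\;\|q\|_{L^1(0,L)}. \tag{13}$$

*Case $j=2$.* The operator $S_2$ is self-adjoint. On one segment, let $\chi_\sigma$ be the indicator of $(\sigma,T]$. Let $Y$ and $Y'$ be independent binomial variables with parameters $(n,\sigma/T)$. Then $F_i:=\frac nT\int_0^\sigma B_i$ equals $\Pr(Y>i)$. As $S_2$ preserves integrals and $0\le S_2\chi_\sigma\le1$,
$$\|\chi_\sigma-S_2\chi_\sigma\|_1=2\int_0^\sigma S_2\chi_\sigma=\frac{2T}n\sum_iF_i(1-F_i)=\frac Tn\,\mathbb E|Y-Y'|\le\sqrt{\frac2n}\,\rho(\sigma).$$
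Writing $q=q(0)+\int_0^T\chi_\sigma\,q'(\sigma)\,d\sigma$ gives $\|q-S_2q\|_1\le\sqrt{2/n}\int\rho|q'|$ on the segment. Sum over the segments and use (13).

*Case $j=3$.* We have $d\tau=\rho\,d\varphi$. Hence $\rho\,S_3^*q=\Phi*(\rho q)$, where $\rho q$ is viewed as an even periodic function of $\varphi$. On one segment, the moment bound on $\Phi$ gives
$$\|q-S_3^*q\|_1=\int_0^\pi|\rho q-\Phi*(\rho q)|\,d\varphi\le\frac Cn\int_0^T|(\rho q)'|\,d\tau .$$
Integration by parts on each half of the segment gives
$$\int|\rho'||q|\le T|q(T/2)|+\int\rho|q'|.$$
Averaging over $[T/4,3T/4]$, where $\rho\ge T/3$, gives
$$T|q(T/2)|\le2\int|q|+3\int\rho|q'|.$$
Thus $\int|(\rho q)'|\le2\int|q|+5\int\rho|q'|$. Sum over the segments and use (13). ∎

### E. Proof of Lemma 2

It suffices to treat $H=L$ and then concatenate.

By Lemma 1, $\|S_j^*q\|_1\ge\|q\|_1/2$ for polynomials $q$ of degree less than $2n$. The linear functional
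$$S_j^*q\mapsto\int_0^Lv\,(q-S_j^*q)$$
is therefore well defined and has norm at most $2\eta_j\|v\|_\infty$. By the Hahn–Banach theorem, it is represented by some $r\in L^\infty$ with the same bound. Then $d=S_j(v+r)-v$ is orthogonal to every polynomial of degree less than $2n$, and $\|d\|_\infty\le3\|v\|_\infty$.

Suppose that a bounded function $g$ is orthogonal on $[0,L]$ to the polynomials of degree less than $l$. With $t(\varphi)=L(1-\cos\varphi)/2$, the even function $\frac L2|\sin\varphi|\,g(t(\varphi))$ satisfies the hypothesis of Fact 2. Its odd primitive equals $(Ig)(t(\varphi))$ on $[0,\pi]$, so
$$\|Ig\|_\infty\le\frac{\pi L}{4l}\|g\|_\infty .$$
Moreover, $Ig$ vanishes at both endpoints. Integration by parts shows that it is orthogonal to the polynomials of degree less than $l-1$.

Apply this successively with $l=2n,\dots,n+1$, starting from $g=d$. Since $L\le\theta n$, we obtain $(I^kd)(L)=0$ and $\|I^kd\|_\infty\le3\theta^k\|v\|_\infty$ for $1\le k\le n$. These functions are the components of $\mathbf e$, and $3(\sum_{k\ge1}\theta^{2k})^{1/2}\le4\theta$. ∎

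### F. Proof of Theorem 3(i)

In this proof, the constants in $O(\cdot)$ depend only on $\alpha$ and $\nu$. Let $\theta\le1/2$ be a small number, to be fixed at the end. Choose $c\le\theta$ with $10\alpha c\le1$, and choose $n_0$, so that $\eta_j\le\theta$ whenever $T\le cn^{j-2}$ and $n\ge n_0$. Then $T\le\theta$ for $j=1,2$, and $T\le\theta n$ for $j=3$.

Let $(\mathbf x,u)$ be as in Definition 2, and put $v=f(\mathbf x)+u$. Then $|v|\le\nu$ and $\|\dot{\mathbf x}\|\le2\nu$. Round the final time up to a positive multiple $H$ of $L$. This adds at most $L\le n$ time units.

*Planner $\mathsf P_3$.* Apply Lemma 2 to $v$ with $S_3$, and set $\mathbf x_d=\mathbf x+\mathbf e$. This is a trajectory of the chain with input $S_3(v+r)$, from $\mathbf x(0)$ to $\mathbf 0$. Its first component has degree at most $2n-1$ on each segment, so it is the plan defined by its own knots. It lies in $\mathcal X'$ if $4\theta\nu\le\delta$.

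The function $F=f\circ\mathbf x$ is $2\alpha\nu$-Lipschitz in $t$, and hence $\alpha\nu T$-Lipschitz in $\varphi$. Thus $|S_3F-F|\le C\alpha\nu T/n=O(\theta)$. Now
$$\dot x_{d,n}-f(\mathbf x_d)=S_3u+S_3r+(S_3F-F)+(F-f(\mathbf x_d)),$$
which is at most $u'-\delta+O(\theta)$ in magnitude. For small $\theta$, (5) holds with $\bar{\mathbf x}_k=\mathbf y_k$.

*A sufficient condition for (4).* Let $T\le\theta$ and $\bar{\mathbf x}_k=\mathbf x(t_k)$. We claim that (4) holds for small $\theta$ if the knots have the following property.

($*$) We have $\|\mathbf x_k-\mathbf x(t_k)\|=O(\theta)$, and every control point of order $n-1$ of $y_k^{(n)}$ is within $O(\theta)$ of a weighted average of $v$ over $[t_k,t_{k+1}]$.

On that segment, $|v-f(\bar{\mathbf x}_k)|\le u'-\delta+2\alpha\nu T$. Raising the order therefore gives
$$|\xi_{k,i}-f(\bar{\mathbf x}_k)|\le u'-\delta+O(\theta).$$
Let $V=O(1)$ bound the control points in ($*$), and write
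$$\mathbf y_k(\tau)-\mathbf x_k=\sum_{l=1}^{n-1}\frac{\tau^l}{l!}\mathbf A^l\mathbf x_k+\sum_{l=1}^n\big(I^ly_k^{(n)}\big)(\tau)\,\mathbf A^{l-1}\mathbf b .$$
The control points of $\tau^l$ lie in $[0,T^l]$. Both integration and raising the order preserve nonnegativity of control points. Applying this to $V\pm y_k^{(n)}$ shows that the control points of order $2n-1$ of $I^ly_k^{(n)}$ are at most $VT^l/l!$ in magnitude. Since $\|\mathbf A\|\le1$,
$$\|\boldsymbol\zeta_{k,i}-\mathbf x_k\|\le(e^T-1)(\|\mathbf x_k\|+V)=O(\theta).$$
Hence $\|\boldsymbol\zeta_{k,i}-\bar{\mathbf x}_k\|=O(\theta)$, and the margin $\delta$ gives (4).

*Planner $\mathsf P_2$.* Apply Lemma 2 to $v$ with $S_2$. As before, $\mathbf x+\mathbf e$ is a plan satisfying (2). The control points of order $n-1$ of $S_2(v+r)$ are weighted averages of $v+r$, so ($*$) holds.

*Planner $\mathsf P_1$.* We must also satisfy (3). Let $\mathbf a_k=\nabla f(\bar{\mathbf x}_k)$. For a Lipschitz curve $\mathbf z$, define
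$$(\mathcal L\mathbf z)(t)=\mathbf a_k^\top(\mathbf z(t)-\mathbf z(t_k)),\qquad t\in[t_k,t_{k+1}).$$
Then $\|\mathcal L\mathbf z\|_\infty\le\alpha T\|\dot{\mathbf z}\|_\infty$.

Put $v_0=v-\mathcal L\mathbf x$. Given $v_l$, obtain $r_l$ and $\mathbf e_l$ from Lemma 2 with $S_1$, and put $v_{l+1}=-\mathcal L\mathbf e_l$. Since $\|\dot{\mathbf e}_l\|_\infty\le5\|v_l\|_\infty$,
$$\|v_{l+1}\|_\infty\le5\alpha T\|v_l\|_\infty\le\tfrac12\|v_l\|_\infty .$$
The series $\mathbf z=\mathbf x+\sum_l\mathbf e_l$ and $\bar v=\sum_lS_1(v_l+r_l)$ therefore converge uniformly, as does the series for $\dot{\mathbf z}$. Summing the differential equations gives
$$\dot{\mathbf z}=\mathbf A\mathbf z+\mathbf b(\bar v+\mathcal L\mathbf z),\qquad \mathbf z(0)=\mathbf x(0),\qquad \mathbf z(H)=\mathbf 0 .$$
Moreover, $\mathbf z=\mathbf x+O(\theta)$, $\bar v=S_1v+O(\theta)$ and $\dot{\mathbf z}=O(1)$.

Let $\bar v_k$ be the constant value of $\bar v$ on segment $k$. On that segment, $\mathbf z$ solves the system linearized at $\bar{\mathbf x}_k$ with the constant input
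$$u_k=\bar v_k-f(\bar{\mathbf x}_k)-\mathbf a_k^\top(\mathbf z(t_k)-\bar{\mathbf x}_k).$$
So the knots $\mathbf x_k=\mathbf z(t_k)$ satisfy (2) and (3).

It remains to check the second part of ($*$). Two inputs that move the chain between the same endpoints have the same first $n$ moments. Hence $y_k^{(n)}=\bar v_k+\Pi\mathcal L\mathbf z$, where $\Pi$ is the orthogonal projection in $L^2(0,T)$ onto the polynomials of degree less than $n$. In local time,
$$\mathcal L\mathbf z=\sum_{l\ge1}\mathbf a_k^\top(\mathbf A+\mathbf b\mathbf a_k^\top)^{l-1}\dot{\mathbf z}(t_k^+)\,\frac{\tau^l}{l!}.$$

We claim that the control points of order $n-1$ of $\Pi\tau^l$ are at most $(4T)^l$ in magnitude. For $l<n$ they lie in $[0,T^l]$. For $l\ge n$, expand $\Pi\tau^l$ in shifted Legendre polynomials. The coefficient of degree $p$ is at most $(2p+1)T^l$ in magnitude, and that Legendre polynomial has control points $\pm\binom pi$ of order $p$. The total is at most
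$$T^l\sum_{p<n}(2p+1)2^p\le4^nT^l\le(4T)^l .$$
The control points of $\Pi\mathcal L\mathbf z$ are thus $O(e^{4(1+\alpha)T}-1)=O(\theta)$, and ($*$) holds.

Fixing $\theta$ sufficiently small in terms of $\alpha$, $\nu$ and $\delta$ completes all three cases. ∎

### G. Proof of Theorem 3(ii)

Let $\mathcal K$ be the set of states from which the chain can reach the origin in finite time with $\|\mathbf x\|\le1$ and $|u|\le1$. This set is bounded and convex, and by controllability it contains a neighborhood of the origin. We use three further properties.

- For $h\le1/2$ we have $\mathbf p_h(0)\in\mathcal K$, because $\|\mathbf p_h\|\le e^{1/2}-1<1$.
- Every state in $\frac12\mathcal K$ is recoverable, because $\delta\le1/4$ and $\bar e,\Gamma\le1/8$.
- We have $\mathcal E\subseteq\frac18\mathcal K$. Indeed, the feedback $u=-\mathbf K^\top\mathbf x$ keeps $\mathcal E$ invariant with $\|\mathbf x\|\le1/8$ and $|u|\le1/8$. In finite time it brings the state into a neighborhood of the origin contained in $\frac18\mathcal K$.

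Let $\mathcal V_j$ be the set of states from which the chain can be kept in $[-1,1]^n$ for all time by an input with $|u|\le1$ of the following kind:

- for $j=1$, a held input;
- for $j=2$, an input of the form in Theorem 2(i);
- for $j=3$, an input of the form in Theorem 2(ii).

Each $\mathcal V_j$ is convex. It is also closed, because the corresponding set of inputs is weak-$*$ compact in $L^\infty$. A feasible plan of $\mathsf P_j$, extended by zero, shows that its first knot lies in $\mathcal V_j$.

Suppose that $\mathsf P_j$ can be made feasible at every recoverable state. By (2) and the symmetry of $\mathcal E$,
$$\tfrac12\mathcal K\subseteq\mathcal V_j\oplus\mathcal E\subseteq\mathcal V_j\oplus\tfrac18\mathcal K .$$
Comparing support functions gives $\frac38\mathcal K\subseteq\mathcal V_j$. In particular, $\frac38\mathbf p_h(0)\in\mathcal V_j$ for every $h\in(0,1/2]$.

For sufficiently large $C_0$ and $n_0$, this is impossible in each case.

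- For $j=1$ and $C_0/n\le T\le1$, it contradicts Theorem 1 with $\Omega=n$.
- For $j=1$ and $T>1$, a held input is also held with period $T/\lceil T\rceil\in(1/2,1]$. Theorem 1 with that period gives the contradiction.
- For $j=2$ and $T\ge C_0$, it contradicts Theorem 2(i).
- For $j=3$ and $T\ge C_0n$, it contradicts Theorem 2(ii). ∎
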